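# Average-Case Optimal Momentum in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Marchenko–Pastur distribution, the optimal average-case method converges to Polyak momentum (PM). That distribution describes a least-squares problem of infinite size. We determine the optimal method for an $n\times d$ Gaussian problem when the iteration count $t$ is not small compared with $d$. For real data, its momentum and step-size are asymptotic to $(d+2t)/(n+2t)$ and $1/(n+2t)$, whatever the relative growth of $t$ and $d$. These are Polyak's parameters for a matrix that gains two rows and two columns per iteration. For complex data the matrix gains one of each, so the limiting spectrum does not determine the optimal method. We also find the optimal expected error for all $n,d,t$, up to a power of $n$ that does not depend on $t$, and give an explicit method attaining it. PM loses a superpolynomial factor after about $d^{1/3}$ iterations.

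## 1. Introduction

Average-case analysis ranks optimization methods by their expected error on a random problem. On quadratics, the best first-order method with predetermined coefficients is a momentum method, determined by the expected spectral distribution of the Hessian (Pedregosa & Scieur, 2020). Scieur & Pedregosa (2020) proved that its parameters converge to those of PM whenever that distribution is supported on an interval $[\ell,L]\subset(0,\infty)$ and has a positive density there.

The central example of this theory is least squares with a Gaussian matrix. However, it meets the assumption only after the dimension has been sent to infinity. At any finite size, the expected spectral distribution is supported on all of $[0,\infty)$. Its tails are exponentially small in $d$, but an iterative method amplifies them exponentially in $t$.

> **Question.** What is the optimal average-case method for Gaussian least squares, if the dimension is not sent to infinity first?

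Our **main contribution** is to answer this question for every relative growth of $t$ and $d$. At iteration $t$ the optimal method takes a Polyak step, but for the spectrum of a larger Gaussian matrix (Theorem 1). This suggests an explicit schedule, which we prove to be optimal up to a polynomial factor in $n$ at all iterations (Theorem 2). We then locate the time at which PM falls behind, and show that retuning its two constants does not repair it (Theorem 3).

### 1.1 Related work

**Average-case analysis.** Pedregosa & Scieur (2020) and Lacotte & Pilanci (2020) derived optimal methods for Marchenko–Pastur spectra. Paquette et al. (2023) proved universality of halting times, and Cunha et al. (2022) treated spectra that reach zero. These works use a fixed or limiting spectral distribution. The finite-sample guarantees of Lacotte & Pilanci (2019) are conditional on the spectrum lying in a prescribed interval.

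**Adaptive methods.** Conjugate gradient chooses its coefficients from the instance, so it lies outside our class. Its effective spectrum shrinks with $t$ (Beckermann & Kuijlaars, 2001), and Paquette & Trogdon (2020) give its exact law on Gaussian problems. Averaged Lanczos coefficients also appear in physics (Balasubramanian et al., 2022). We need the recurrence coefficients of the averaged measure, which move in the opposite direction.

**Orthogonal polynomials and random matrices.** We use weighted potential theory (Saff & Totik, 1997), including the representation of equilibrium measures by nested arcsine laws (Buyarov & Rakhmanov, 1999). Asymptotics for varying weights are known under various regularity assumptions (Totik, 1994; Deift et al., 1999; Denisov & Yattselev, 2026). We have only coarse control of our weight near the spectral edges, so we adapt the approach to Rakhmanov's theorem of Máté, Nevai & Totik (1985) and Rakhmanov (1987). Our explicit method generates associated Laguerre polynomials (Ismail et al., 1988), whose weight is known to describe high-temperature Wishart ensembles (Allez et al., 2013; Trinh & Trinh, 2019). The scale $d^{1/3}$ is familiar from Chebyshev moments at the spectral edge (Feldheim & Sodin, 2010).

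**Notation.** Vectors and matrices are bold. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Average-Case Analysis of Gaussian Least Squares

Let $n\ge d\ge2$. Let $\boldsymbol A$ be an $n\times d$ matrix of independent standard Gaussian entries, either real ($\beta=1$) or complex ($\beta=2$), with $\mathbb E|A_{ij}|^2=1$. We minimize
$$f(\boldsymbol x)=\tfrac12(\boldsymbol x-\boldsymbol x^\star)^*\boldsymbol H(\boldsymbol x-\boldsymbol x^\star),\qquad \boldsymbol H=\boldsymbol A^*\boldsymbol A .$$
The initial error $\boldsymbol x_0-\boldsymbol x^\star$ is independent of $\boldsymbol A$ and has second moment matrix $\boldsymbol I/d$. Throughout,
$$\theta=\frac\beta2,\qquad p=d-1,\qquad a=n-p,\qquad n_t=n+\frac{2t}\beta,\qquad d_t=p+\frac{2t}\beta .$$

A first-order method with predetermined coefficients satisfies $\boldsymbol x_t-\boldsymbol x^\star=P_t(\boldsymbol H)(\boldsymbol x_0-\boldsymbol x^\star)$. Here $P_t$ is a *residual polynomial*: it is real, has degree at most $t$, and $P_t(0)=1$. Write the expected spectral distribution of $\boldsymbol H$ as $G(\lambda)\,d\lambda/\lambda$. Then
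$$\mathbb E\|\boldsymbol x_t-\boldsymbol x^\star\|^2=\mathcal E(P_t):=\int_0^\infty P_t^2\,G\,\frac{d\lambda}{\lambda}.$$
The minimum $\mathcal E_t^\star$ is attained by the residual polynomials orthogonal with respect to $G\,d\lambda$ (Pedregosa & Scieur, 2020). Their three-term recurrence defines the **optimal method**
$$\boldsymbol x_t=\boldsymbol x_{t-1}+m_t(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-h_t\nabla f(\boldsymbol x_{t-1}).\tag{1}$$

### 2.1 Tools: nested intervals and their potentials

For $s\ge0$ consider the increasing family of intervals
$$I_s=[\ell_s,L_s]=\big[(\sqrt{s+a}-\sqrt s)^2,\ (\sqrt{s+a}+\sqrt s)^2\big]=\{\lambda:(\lambda-a)^2\le4s\lambda\}.$$
This is the Marchenko–Pastur interval of an $(s+a)\times s$ matrix. PM tuned to $I_s$ has momentum $s/(s+a)$ and step-size $1/(s+a)$.

Let $\omega_s$ be the arcsine law on $I_s$. The Green function of $I_s$ is
$$g_s(z)=\int\log|z-\lambda|\,d\omega_s(\lambda)-\tfrac12\log\big(s(s+a)\big).$$
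It is nonnegative, vanishes on $I_s$, and satisfies $g_s(0)=\frac12\log\frac{s+a}s$. At real $\lambda\notin I_s$ we have $|g_s'(\lambda)|=((\lambda-a)^2-4s\lambda)^{-1/2}$. Define
$$\eta_s=\int_0^s\omega_u\,du,\qquad U_s(z)=\int\log|z-\lambda|\,d\eta_s(\lambda),\qquad J_s(\lambda)=\int_s^\infty g_u(\lambda)\,du\quad(\lambda>0).$$
Then $J_s$ vanishes on $I_s$, and integration in $u$ gives
$$\frac{d\eta_s}{d\lambda}=\frac{\sqrt{(4s\lambda-(\lambda-a)^2)_+}}{2\pi\lambda},\qquad J_s'(\lambda)=\operatorname{sgn}(\lambda-a)\frac{\sqrt{((\lambda-a)^2-4s\lambda)_+}}{2\lambda}.\tag{2}$$
In particular $\eta_s/s$ is a Marchenko–Pastur law. The function $J_p+U_p-J_0$ is constant on $(0,\infty)$, and evaluating it at $\lambda=a$ yields
$$2J_p(\lambda)+2U_p(\lambda)=\lambda-a\log\lambda+p\log(p/e)+n\log(n/e).\tag{3}$$

### 2.2 The expected spectral distribution

Let $\boldsymbol H'$ be the analogue of $\boldsymbol H$ for an $(n-1)\times(d-1)$ Gaussian matrix.

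**Lemma 1.** *We have $G=De^{-\beta J_p}$ on $(0,\infty)$, where*
$$D(z)=\gamma\,e^{-\beta U_p(z)}\,\mathbb E|\det(z-\boldsymbol H')|^\beta,\qquad \gamma\asymp\sqrt{n/d}\;d^{-\theta}.$$
*The function $\log D$ is subharmonic off $I_p$ and bounded near infinity. Moreover, with absolute constants,*
$$D\le\sqrt{nd}\ \text{ on }\mathbb C,\qquad D(0)\ge c\gamma(a/n)^\theta,\qquad D\ge\gamma\ \text{ on }[L_p,\infty).$$

*Proof.* The eigenvalues of $\theta\boldsymbol H$ have joint density $Z_d^{-1}\prod_{i<j}|y_i-y_j|^\beta\prod_iy_i^{\theta a-1}e^{-y_i}$. Those of $\theta\boldsymbol H'$ have the same density in $d-1$ variables. Selberg's integral gives $Z_d/Z_{d-1}=\Gamma(\theta n)\Gamma(1+\theta d)/\Gamma(1+\theta)$. Integrating out $d-1$ variables and using (3) proves the formula for $G$, with
$$\gamma=\frac{\Gamma(1+\theta)\,(\theta p/e)^{\theta p}(\theta n/e)^{\theta n}}{\Gamma(1+\theta d)\,\Gamma(\theta n)}.$$
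Stirling's formula gives the order of $\gamma$. Averages of log-subharmonic functions are log-subharmonic, and $D(\infty)=\gamma$.

Next, $\vartheta\mapsto G(e^\vartheta)$ is the density of the logarithm of a uniformly chosen eigenvalue. The variable $\theta\operatorname{tr}\boldsymbol H$ is Gamma distributed with shape $k=\theta nd$, and it is independent of $\boldsymbol H/\operatorname{tr}\boldsymbol H$. Its logarithm has density at most $k^ke^{-k}/\Gamma(k)\le\sqrt k$. Convolution preserves this bound, so $G\le\sqrt{nd}$. Since $D=G$ on $I_p$, the maximum principle gives $D\le\sqrt{nd}$ everywhere.

For the lower bounds, Jensen's inequality gives $D\ge\gamma e^{-\beta U_p}|\pi_p|^\beta$, where $\pi_p(z)=\mathbb E\det(z-\boldsymbol H')$. This is the monic Laguerre polynomial defined by
$$\pi_{j+1}=(z-a-2j)\pi_j-j(j+a-1)\pi_{j-1}.$$
At zero, $|\pi_p(0)|=\Gamma(n)/\Gamma(a)$ and $U_p(0)=\int_a^n\log u\,du$. Stirling's formula then gives the bound on $D(0)$.

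For $\lambda\ge L_p$ and $0\le u\le p$, let $z_u=\exp\int\log(\lambda-y)\,d\omega_u(y)$. This is the larger root of $z^2-(\lambda-a-2u)z+u(u+a)$, and it decreases in $u$. By induction, $\pi_{j+1}(\lambda)/\pi_j(\lambda)\ge z_j$ for $j<p$. Hence $\pi_p(\lambda)\ge z_0\cdots z_{p-1}\ge e^{U_p(\lambda)}$. ∎

We also need the Marchenko–Pastur theorem at the level of densities.

**Lemma 2.** *If $d\to\infty$ and $d/n\to r\in(0,1)$, then*
$$G(ny)\to\frac{\sqrt{(4ry-(y-1+r)^2)_+}}{2\pi r}\qquad\text{in }L^1\big((0,\infty),dy\big).$$

*Proof.* Both sides have integral one, and the convergence holds weakly. It therefore suffices to prove relative compactness in $L^1_{\rm loc}(0,\infty)$. We work in the variable $\vartheta=\log\lambda$.

Let $\varphi_k$ be $\lambda^{a/2}e^{-\lambda/2}$ times the orthonormal Laguerre polynomial of degree $k$ and parameter $a-1$, with positive leading coefficient. These functions are orthonormal in $L^2(d\vartheta)$, and
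$$2\varphi_k'=c_k\varphi_{k-1}-c_{k+1}\varphi_{k+1},\qquad c_k=\sqrt{k(k+a-1)}.\tag{4}$$
So $\kappa_k=\sum_{j<k}\varphi_j^2$ has derivative $-c_k\varphi_{k-1}\varphi_k$, and its total variation is at most $c_k$. For $\beta=2$ we have $G=\kappa_d/d$, and Helly's selection theorem gives compactness.

For $\beta=1$, put $\hat\varphi(\vartheta)=\frac12\int\operatorname{sgn}(\vartheta-\vartheta')\varphi(\vartheta')\,d\vartheta'$ and $S_k=\int\varphi_k\,d\vartheta$. Formulas (4.12) and (4.18) of Adler et al. (2000), the latter simplified using (4), read
$$d\cdot G=\kappa_{d-1}+\tfrac12c_{d-1}\varphi_{d-1}\hat\varphi_{d-2}+\mathbf 1_{\{d\text{ odd}\}}\,\varphi_{d-1}/S_{d-1}.$$
We show that the last two terms have $L^1$ norm $o(d)$ on intervals of bounded length.

A direct computation gives $S_0=2^{a/2}\Gamma(a/2)/\sqrt{\Gamma(a)}\asymp d^{-1/4}$. By (4),
$$\hat\varphi_{k+1}=\frac{c_k}{c_{k+1}}\hat\varphi_{k-1}-\frac2{c_{k+1}}\varphi_k.$$
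Iterating this, $\hat\varphi_{d-2}$ is the sum of a function bounded by $S_0$ and a function of squared $L^2$ norm at most $4\sum_{j=1}^dc_j^{-2}=O(\log d/d)$. The Cauchy–Schwarz inequality now handles the middle term.

Finally, (4) gives $c_{k+1}S_{k+1}=c_kS_{k-1}$. For odd $d$ this implies $S_{d-1}\ge S_0c_1/c_{d-1}\ge cd^{-3/4}$, which handles the last term. ∎

## 3. The Road Continues Past Polyak Momentum

> **Theorem 1 (Main result).** *Let $d\to\infty$ and $t\to\infty$ with $d/n\to r\in(0,1)$, and with no relation imposed between $t$ and $d$. Then the parameters of the optimal method (1) satisfy*
> $$m_t=\frac{d+2t/\beta}{n+2t/\beta}+o(1),\qquad h_t=\frac{1+o(1)}{n+2t/\beta}.$$

The reason can be seen in Lemma 1. In the integrand $P_t^2\,|\det(\lambda-\boldsymbol H')|^\beta$, each root of $P_t$ has the same effect as $2/\beta$ additional eigenvalues. The proof is organized as follows.

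- Step 0 rescales the problem.
- Step 1 gives a criterion for the convergence of recurrence coefficients.
- Steps 2 to 4 verify the criterion.
- Step 5 returns to the momentum and step-size.

**Step 0: Scaling.** It suffices to prove the theorem along a further subsequence of any given subsequence, so we extract subsequences freely. Put $N=n_t$ and assume
$$a/N\to\bar a,\qquad p/N\to\bar p,\qquad d_t/N\to\bar s=1-\bar a.$$
Then $t/(\theta N)\to\bar s-\bar p$. The case $\bar s=\bar p$ corresponds to $t=o(d)$. The case $\bar a=\bar p=0$ corresponds to $t/d\to\infty$.

A bar over an object of Section 2.1 means that $a$ is replaced by $\bar a$. Set
$$\bar I=\bar I_{\bar s},\qquad \tilde G(y)=G(Ny),\qquad W=e^{-\beta N\bar J_{\bar p}},\qquad \xi=\frac{1+\bar s-y}{2\sqrt{\bar s}}.$$
The variable $\xi$ maps $\bar I$ onto $[-1,1]$. Fix a compact interval $K$ that is a neighborhood of $\bar I$ in $[0,\infty)$, with $0\notin K$ if $\bar a>0$.

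By (2), $J_p(Ny)/N\to\bar J_{\bar p}(y)$ locally uniformly on $(0,\infty)$. When $\bar a=0$ the limit is $y/2$, which vanishes at zero. Since $J_p\ge0$, Lemma 1 gives in all cases
$$e^{-\beta J_p(Ny)}\le e^{o(N)}W(y),\qquad\tilde G(y)\le e^{o(N)}W(y)\qquad\text{uniformly on }K.\tag{5}$$

**Step 1: A criterion for the recurrence coefficients.** Let $\sigma(\xi)=\frac2\pi\sqrt{(1-\xi^2)_+}$.

**Lemma 3.** *Consider a sequence of weights $v$ on $\mathbb R$ and degrees $t\ge1$. Write the recurrence of the orthonormal polynomials of $v$ as $\xi Q_j=\alpha_{j+1}Q_{j+1}+b_jQ_j+\alpha_jQ_{j-1}$. Assume:*

*(A) $\int(\xi^2-1)_+\,q^2v\to0$, uniformly over polynomials $q$ of degree at most $t$ with $\int q^2v=1$.*

*(B) For each $\varepsilon>0$ there are polynomials $F\ge0$ of degree at most $2t$ with $\limsup\|Fv-\sigma\|_{L^1(\mathbb R)}\le\varepsilon$.*

*Then $\alpha_{t+1}\to\frac12$ and $b_t\to0$.*

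*Proof.* By a diagonal argument we may assume $Fv\to\sigma$ in $L^1$. By (A), the numbers $\alpha_t,\alpha_{t+1},|b_t|$ are at most $1+o(1)$. For $j\in\{t,t+1\}$ let
$$T_j=(Q_j-2\alpha_j\xi Q_{j-1})^2+4\alpha_j^2(1-\xi^2)Q_{j-1}^2.$$
Orthonormality gives $\int T_jv=1$. So (A) implies $\int_{-1}^1T_jv\le1+o(1)$.

Replace the coefficients $\alpha_{k+1},b_k$ by $\frac12,0$ for all $k\ge j$, keeping the total mass. The resulting measure has the same moments as $v$ up to order $2j$. By the Bernstein–Szegő formula, its density on $(-1,1)$ is $\sigma/T_j$ (Dombrowski & Nevai, 1986). Hence $\int_{-1}^1F\sigma/T_j\le\int Fv=1+o(1)$, and
$$\int_{-1}^1\Big(\sqrt{T_jv}-\sqrt{F\sigma/T_j}\Big)^2\le2+o(1)-2\int_{-1}^1\sqrt{Fv\sigma}\longrightarrow0 .$$
The product of the two square roots tends to $\sigma$ in measure, so $T_jv\to\sigma$ in measure. Therefore $T_{t+1}/T_t\to1$ in measure on $(-1,1)$.

Write $\alpha=\alpha_{t+1}$, $b=b_t$ and $\rho=Q_{t+1}/Q_t$. The recurrence gives $T_t/Q_t^2=1-4\xi(b+\alpha\rho)+4(b+\alpha\rho)^2$, and so
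$$\Delta:=\frac{T_{t+1}-T_t}{Q_t^2}=(1-4\alpha^2)\rho^2-8\alpha b\rho+4b\xi+4\alpha^2-4b^2-1 .$$
Since $\operatorname{Im}\rho\ge0$ in the upper half-plane, the rational functions $\Phi=\Delta/((\rho+i)^2(\xi+i))$ are uniformly bounded there. On $(-1,1)$ we have $|\Phi|\le C|T_{t+1}/T_t-1|$, which tends to zero in measure. Bounding $\log|\Phi|$ by its Poisson integral shows that $\Phi\to0$ throughout the open upper half-plane.

The function $Y=\alpha\rho$ satisfies $|Y-\xi+b|=|\alpha_tQ_{t-1}/Q_t|\le\alpha_t^2/\operatorname{Im}\xi$. Also $\alpha^2\Delta=\Phi\,(Y+i\alpha)^2(\xi+i)\to0$. So any subsequential limit of $(\alpha,b,Y)$ satisfies
$$(1-4\alpha^2)Y^2-8\alpha^2bY+\alpha^2(4b\xi+4\alpha^2-4b^2-1)=0.$$
Let $\xi\to i\infty$. The terms of order $\xi^2$ force $\alpha=\frac12$. The terms of order $\xi$ then force $b=0$. ∎

We will verify (A) and (B) for the weight $\tilde G$, written in the variable $\xi$, with $t$ replaced by $t+k$ for any fixed integer $k$.

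The case $\bar s=\bar p$ is short. By Lemma 2, (B) holds with a constant $F$, and $\tilde G\ge c$ on a subset of $\bar I$ of measure at least $c$. By the Remez inequality, a normalized polynomial $q$ of degree $o(N)$ then satisfies $|q(y)|\le C(C+Cy)^{o(N)}$. At distance at least $\delta$ from $\bar I$, Lemma 1 and (2) give $\tilde G(y)\le Ne^{-c_\delta N(1+y)}$. This proves (A), since the remaining region contributes $O(\delta)$.

In Steps 2 to 4 we assume $\bar s>\bar p$.

**Step 2: Local form of the weight.** Let $B\subset(0,\infty)$ be a compact interval containing no endpoint of $\bar I_{\bar p}$. We claim that, along a subsequence,
$$\tilde G=W\,e^{\psi_N}M_N\qquad\text{on }B,\tag{6}$$
where:

- $\psi_N$ is real on $B$, and is analytic and uniformly $o(N)$ on a fixed complex neighborhood of $B$;
- $M_N$ converges in $L^1(B)$ to a positive continuous function $M$.

If $B\subset\bar I_{\bar p}$, this is Lemma 2 with $\psi_N=0$. Otherwise let $2\delta=\operatorname{dist}(B,\bar I_{\bar p})$, and let $y_1,\dots,y_p$ be the eigenvalues of $\boldsymbol H'/N$. Let $\Omega$ be the event that all of them lie within $\delta$ of $\bar I_{\bar p}$. Gaussian concentration of the extreme singular values gives $\mathbb P(\Omega^c)\le Ce^{-cN}$.

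Choose a smooth function $\log_\delta u\ge\log|u|$, with equality for $|u|\ge\delta$, and put $X(y)=\sum_i\log_\delta(y-y_i)$. For $y\in B$, both $X(y)$ and $X'(y)$ are sums of $p$ functions of the singular values, each $CN^{-1/2}$-Lipschitz. By the Hoffman–Wielandt inequality they are $C$-Lipschitz functions of the Gaussian matrix. Once centered, they are therefore uniformly sub-Gaussian.

It follows that the functions $y\mapsto\mathbb Ee^{\beta(X-\mathbb EX)}$ take values in $[1,C]$ and are uniformly Lipschitz on $B$. Along a subsequence they converge uniformly to some $M\ge1$.

We have $\prod_i|y-y_i|\le e^{X}$, with equality on $\Omega$. By the Cauchy–Schwarz inequality, the event $\Omega^c$ contributes $o(1)$ both to $\mathbb EX$ and to $\mathbb Ee^{\beta(X-\mathbb EX)}$. Thus
$$\mathbb E\prod_i|y-y_i|^\beta=(M+o(1))\,e^{\beta\mathbb E[\mathbf 1_\Omega X]}.$$
Lemma 1 now gives (6), with
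$$\psi_N(y)=\log\gamma-\beta\big(J_p(Ny)-N\bar J_{\bar p}(y)\big)+\beta\Big(\mathbb E\Big[\mathbf 1_\Omega\sum_i\log|y-y_i|\Big]-\int\log|y-\lambda/N|\,d\eta_p(\lambda)\Big).$$
The second term extends analytically near $B$ and is $o(N)$ there by (2). The third term is the difference of the potentials of two measures supported away from $B$. After division by $N$, both measures converge to $\bar\eta_{\bar p}$. This proves the claim. A diagonal argument provides one subsequence for all $B$.

**Step 3: Polynomials concentrate on $\bar I$.** We need two estimates. The first is that, for polynomials $q$ of degree $O(N)$,
$$\max_K q^2W\le e^{o(N)}\int_Kq^2\tilde G\,dy.\tag{7}$$
To see this, normalize the integral to one and fix $\varepsilon>0$. By (6) and Markov's inequality, $q^2W\le e^{\varepsilon N}$ outside a subset of $K$ of measure $o(1)$. Cut $K$ into finitely many intervals on which $\bar J_{\bar p}$ varies by at most $\varepsilon$. On each of them, the Remez inequality removes the exceptional set at the cost of a factor $e^{o(N)}$. Since $\varepsilon$ is arbitrary, (7) follows.

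The second is that, if $q$ has degree at most $2t+O(1)$ and $|q|W\le e^{o(N)}$ on $K$, then for every $\delta>0$
$$\int_{y>0,\ \operatorname{dist}(y,\bar I)\ge\delta}(1+y^2)\,|q|\,\tilde G\,dy\longrightarrow0.\tag{8}$$
Choose $s=d_t+O(1)$ with $\deg q\le\beta(s-p)$. The function $\log|q(z/N)|-\beta\int_p^sg_u(z)\,du$ is subharmonic off $I_s$ and bounded above at infinity. Also $\int_p^sg_u\,du=J_p-J_s$ on $(0,\infty)$, and $I_s/N\subset K$ eventually. The maximum principle and (5) give
$$|q(y)|\,e^{-\beta J_p(Ny)}\le e^{o(N)}e^{-\beta J_s(Ny)}\qquad(y>0).$$
On the domain of (8), formula (2) gives $J_s(Ny)\ge c_\delta N(1+y)$. Together with $D\le N$, this proves (8).

Condition (A) follows by applying (7) to $q$ and then (8) to $q^2$.

**Step 4: Flattening the weight.** We use the following approximation theorem.

**Theorem** (Totik, 1994; Saff & Totik, 1997, §VI.1). *Let $w\ge0$ be a nonzero continuous weight on $[0,\infty)$ with $yw(y)\to0$ at infinity. Suppose its equilibrium measure has a positive continuous density on an open interval $O$. Then every continuous function vanishing outside $O$ is the uniform limit on $[0,\infty)$ of a sequence $w^jR_j$, where $R_j$ is a polynomial of degree at most $j$.*

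Regard $\sigma$ as a function of $y$, and fix $\varepsilon>0$. Choose at most three disjoint intervals $B_i$ as in Step 2, inside the interior of $\bar I$. Choose continuous functions $0\le\chi_i\le1$ supported in their interiors, with $\int(1-\sum_i\chi_i^2)\sigma\,d\xi\le\varepsilon$. Pick $s\in(\bar p,\bar s)$ such that the interior of $\bar I_s$ contains every $B_i$.

The weight $w=\exp(-\bar J_{\bar p}/(s-\bar p))$ has equilibrium measure $(\bar\eta_s-\bar\eta_{\bar p})/(s-\bar p)$. Indeed, $\bar J_{\bar p}-(\bar U_s-\bar U_{\bar p})$ equals $\bar J_s$ plus a constant, so it attains its minimum on all of $\bar I_s$. By (2), this measure has a positive continuous density inside $\bar I_s$.

Let $j=\lfloor\theta N(s-\bar p)\rfloor$. Then $W/w^{2j}$ is a bounded power of $w$, so (5) and (6) remain true with $w^{2j}$ in place of $W$. For each $i$ choose three real polynomials:

- $R_i$, of degree at most $j$, with $w^jR_i\to\chi_i\sqrt{\sigma/M}$ uniformly. It exists by the theorem above.
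- $V_i$, of degree $o(N)$, with $V_i^2e^{\psi_N}\to1$ uniformly on $B_i$ and $|V_i|\le e^{o(N)}$ on $K$. It exists by Bernstein's theorem on the geometric approximation of analytic functions, applied to $e^{-\psi_N/2}$.
- $Z_i$, of degree $\lfloor\theta N(\bar s-s)/2\rfloor$, with $0\le Z_i\le1$ on $K$, $Z_i\to1$ uniformly on $\operatorname{supp}\chi_i$, and $Z_i\le e^{-cN}$ on $K\setminus B_i$. Take the Bernstein polynomial on $K$ of the indicator of an intermediate interval, and apply Hoeffding's inequality.

The polynomial $F=\sum_i(R_iV_iZ_i)^2$ is nonnegative and has degree at most $2t-cN$. By (6), $(R_iV_iZ_i)^2\tilde G\to\chi_i^2\sigma$ in $L^1(B_i)$. Its integral over $K\setminus B_i$ tends to zero by (5). Its integral outside $K$ tends to zero by (8). This proves (B).

**Step 5: Parameters of the optimal method.** By Lemma 3, $\alpha_{t+k}\to\frac12$ and $b_{t+k}\to0$ for every fixed integer $k$. The point $\lambda=0$ corresponds to $\xi_0=(1+\bar s)/(2\sqrt{\bar s})\ge1$. Put $\zeta_j=Q_{j-1}(\xi_0)/Q_j(\xi_0)>0$. As in Scieur & Pedregosa (2020, Lemma 1), normalizing the polynomials at $\xi_0$ gives
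$$m_t=\frac{\alpha_{t-1}}{\alpha_t}\,\zeta_{t-1}\zeta_t,\qquad Nh_t=\frac{\zeta_t}{2\sqrt{\bar s}\,\alpha_t}.\tag{9}$$

Suppose $\bar s<1$, and let $j\in\{t-1,t\}$. Then $\zeta_j/\alpha_j$ is the last diagonal entry of the resolvent at $\xi_0$ of the $j\times j$ Jacobi matrix. By (A), this matrix has norm at most $1+o(1)$. The moments of its spectral measure at the last coordinate converge to those of $\sigma$. Therefore
$$\zeta_j\to\frac12\int\frac{\sigma(\xi)\,d\xi}{\xi_0-\xi}=\xi_0-\sqrt{\xi_0^2-1}=\sqrt{\bar s}.$$

Suppose $\bar s=1$. The identity $\alpha_{j+1}/\zeta_{j+1}+\alpha_j\zeta_j=1-b_j$ bounds each $\zeta_{t+k}$ above and away from zero. Any limit of the sequence $(Q_{t+k}(1)/Q_t(1))_{k\in\mathbb Z}$ is thus a positive solution of $q_{k+1}+q_{k-1}=2q_k$ on $\mathbb Z$. Such a solution is constant, so again $\zeta_{t+k}\to\sqrt{\bar s}$.

In both cases (9) gives $m_t\to\bar s$ and $Nh_t\to1$. This proves Theorem 1. ∎

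## 4. Non-Asymptotic Expected Convergence Rates

Theorem 1 suggests the following *growing Polyak momentum* method, started with $\boldsymbol x_{-1}=\boldsymbol x_0$:
$$\boldsymbol x_t=\boldsymbol x_{t-1}+\frac{d_{t-1}}{n_t}(\boldsymbol x_{t-1}-\boldsymbol x_{t-2})-\frac1{n_t}\nabla f(\boldsymbol x_{t-1}).\tag{GPM}$$
It uses only the shape of $\boldsymbol A$ and needs no horizon. The next result involves no limit and includes square matrices.

**Theorem 2.** *Let*
$$\Pi_t=\prod_{j=1}^t\frac{d-1+2j/\beta}{n+2j/\beta}.$$
*There are absolute constants $c,C>0$ such that, for all $n\ge d\ge2$ and all $t\ge0$,*
$$c\,n^{-\beta}\,\Pi_t\ \le\ \mathcal E_t^\star\ \le\ \mathcal E_t^{\rm GPM}\ \le\ C\,n^3\,\Pi_t .$$

For $t\le d$, expanding the product gives
$$\log\mathcal E_t^\star=t\log\frac dn+\Big(1-\frac dn\Big)\frac{t^2}{\beta d}+O\Big(\frac{t^3}{d^2}+\log n\Big).\tag{10}$$
When $d/n\to r\in(0,1)$, the Marchenko–Pastur rate $(d/n)^t$ is thus too optimistic by a superpolynomial factor once $t\gg\sqrt{d\log d}$. For fixed $n$ and $d$, the optimal error eventually decays only like $t^{-\beta(n-d+1)/2}$.

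*Proof of the lower bound.* Let $P$ be a residual polynomial of degree at most $t$, and let $s=d_t$. The function
$$v=\log(|P|^2D)-\beta\int_p^sg_u\,du$$
is subharmonic off $I_s$ and bounded above at infinity. On $I_s$ it equals $\log(P^2G)$.

The harmonic measure of $I_s$ seen from $0$ is
$$d\varpi=\frac{a\,d\lambda}{\pi\lambda\sqrt{(L_s-\lambda)(\lambda-\ell_s)}}.$$
It satisfies $\int v\,d\varpi\ge v(0)$, and $\int\log|\lambda-y|\,d\varpi(\lambda)=\log y-g_s(0)$ for $y\in I_s$. Since $\ell_sL_s=a^2$, Jensen's inequality gives
$$\log\mathcal E(P)\ge\int\log\Big(P^2G\,\frac\pi a\sqrt{(L_s-\lambda)(\lambda-\ell_s)}\Big)d\varpi\ \ge\ v(0)-g_s(0).$$
Put $\phi(u)=\log(d_u/n_u)$. The right side equals $\log D(0)+\int_0^t\phi+\frac12\phi(t)$. Because $\phi$ is concave, the trapezoid rule bounds this below by $\log D(0)+\log\Pi_t+\frac12\phi(0)$. Lemma 1 then gives
$$\mathcal E(P)\ge c\Big(\frac a{nd}\Big)^\theta\Pi_t\ge c\,n^{-\beta}\,\Pi_t.\qquad∎$$

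*Proof of the upper bound.* The residual polynomials of (GPM) satisfy $P_{-1}=P_0=1$ and
$$n_{j+1}(P_{j+1}-P_j)=d_j(P_j-P_{j-1})-\lambda P_j.\tag{11}$$
In the variable $\theta\lambda$, these are the associated Laguerre polynomials of Model II of Ismail et al. (1988); see also Trinh & Trinh (2019, Lemma 2.1). Their orthogonality measure $\nu$ is a probability measure with
$$\frac{d\nu}{d\lambda}=\frac{\theta\,(\theta\lambda)^{\theta a}e^{-\theta\lambda}}{\Gamma(\theta p+1)\,\Gamma(\theta n+1)\,|\Psi(-\theta\lambda+i0)|^2},\qquad\int\frac{d\nu(\lambda)}{\lambda+z}=-\frac{\Psi'(\theta z)}{p\,\Psi(\theta z)}.$$
Here $\Psi$ is the Tricomi function
$$\Psi(z)=\Psi(\theta p,-\theta a;z)=\frac1{\Gamma(\theta n+1)}\int_0^\infty x^{\theta n}e^{-x}(x+z)^{-\theta p}\,dx .$$

We first compute the error against $\nu$. Let $e_j=\int P_j^2\,d\nu/\lambda$. Letting $z\downarrow0$ above gives $e_0=1/a$. By orthogonality, $e_j=\int P_j\,d\nu/\lambda$. Integrating (11) against $d\nu/\lambda$ therefore gives
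$$e_j-e_{j+1}=\frac{\Pi_j}{n_{j+1}}=\frac{\Pi_j-\Pi_{j+1}}a.$$
Hence $e_t=\Pi_t/a$, and it remains to prove
$$G\le Cn^2d\,\frac{d\nu}{d\lambda}.\tag{12}$$

Fix $\lambda>0$ and let $R=\sqrt{p\lambda}$. Let $\mathcal C$ be the contour that follows the real axis from $0$ to $\lambda-R$, then the upper half of the circle $|u-\lambda|=R$, then the real axis to $+\infty$. Substituting $x=\theta u$ and deforming to $\mathcal C$ gives
$$|\Psi(-\theta\lambda+i0)|\le\frac{\theta^{\theta a+1}}{\Gamma(\theta n+1)}\int_{\mathcal C}e^{\theta\Lambda(u)}|du|,\qquad\Lambda(u)=n\log|u|-\operatorname{Re}u-p\log|u-\lambda| .$$

The critical points $u_\pm$ of $\Lambda$ solve $u^2-(a+\lambda)u+n\lambda=0$. So $u_+u_-=n\lambda$ and $(u_+-\lambda)(u_--\lambda)=R^2$. On the circle, $\Lambda$ equals $n\log|u|-|u|^2/(2\lambda)$ plus a constant. It increases with $|u|$ up to $\sqrt{n\lambda}$ and decreases afterwards. There are three cases.

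- If $\lambda\in I_p$, the critical points are conjugate and lie on the circle. Let $u_*$ be the upper one.
- If $\lambda<\ell_p$, then $\lambda<u_-<\lambda+R<\sqrt{n\lambda}<u_+$. Let $u_*=u_+$.
- If $\lambda>L_p$, then $0<u_-<\sqrt{n\lambda}<\lambda-R<u_+<\lambda$. Let $u_*=u_-$.

In each case, $\Lambda$ increases along $\mathcal C$ up to $u_*$ and decreases after it. By (2) and (3),
$$\frac d{d\lambda}\Lambda(u_*)=\operatorname{Re}\frac p{u_*-\lambda}=-U_p'(\lambda).$$
As $\lambda\to0$ we have $u_*\to a$, which fixes the constant of integration:
$$\Lambda(u_*)=n\log(n/e)-U_p(\lambda).$$

We claim that $\int_{\mathcal C}e^{\theta\Lambda}|du|\le Cn\,e^{\theta\Lambda(u_*)}$. For real $u\ge\max(2n,\lambda+R)$ we have $\Lambda'\le-\frac12$, so this ray contributes at most $Ce^{\theta\Lambda(u_*)}$. If $\lambda\le16n$, the rest of $\mathcal C$ has length $O(n)$, and the claim follows. If $\lambda>16n$, then $\Lambda'\le-\frac12$ also on $[4n,\lambda-R]$, an interval of length at least $\lambda/2$. The half-circle then contributes at most $C\lambda e^{-\theta\lambda/4}e^{\theta\Lambda(u_*)}$, and the claim follows again.

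By Stirling's formula, $|\Psi(-\theta\lambda+i0)|\le C\sqrt n\,\theta^{-\theta p}e^{-\theta U_p(\lambda)}$. Inserting this into the density of $\nu$ and using (3),
$$\frac{d\nu}{d\lambda}\ge\frac{c\,e^{-\beta J_p(\lambda)}}{n\sqrt{nd}}.$$
Lemma 1 gives $G\le\sqrt{nd}\,e^{-\beta J_p}$, which proves (12). ∎

## 5. Discussion: The Cost of Constant Parameters

Tuned to the Marchenko–Pastur edges $(\sqrt n\pm\sqrt d)^2$, PM has momentum $d/n$, step-size $1/n$ and first step $1/(n+d)$. By Theorem 1, this momentum and step-size are asymptotically optimal for $1\ll t\ll d$. The expected error, however, stops being optimal much earlier.

**Theorem 3.** *Let $d\to\infty$ with $d/n\to r\in(0,1)$.*

*(a) If $t\to\infty$ and $t=o(d)$, then*
$$\log\frac{\mathcal E_t^{\rm PM}}{\mathcal E_t^\star}=\Big(\frac43+o(1)\Big)(1+\sqrt r)\sqrt{\frac{t^3}{\beta d}}+O(\log d).$$
*In this range, the loss is therefore superpolynomial exactly when $t\gg d^{1/3}(\log d)^{2/3}$.*

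*(b) Suppose $t/d\to\tau\in(0,\infty)$. There is $c>0$ such that, for large $d$, every method with constant momentum $m\ge0$, constant step-size $h>0$ and any positive first step has expected error at least $e^{cd}\,\mathcal E_t^\star$ at iteration $t$. This holds even if its parameters depend on $n$, $d$ and $t$.*

*Proof of (a).* Let $g$ be the Green function of the interval used by PM. That interval contains $I_p$, and their endpoints differ by $O(1)$. In particular $g\le g_p$.

The residual polynomial of PM is $(d/n)^{t/2}$ times a convex combination of the degree-$t$ Chebyshev polynomials of the first and second kinds on that interval. The weights are $2d/(n+d)$ and $(n-d)/(n+d)$, as one checks at $t=0,1$. Hence
$$P_t^2\le(t+1)^2(d/n)^te^{2tg_p}\ \text{ on }\mathbb R,\qquad P_t^2\ge\tfrac14(d/n)^te^{2tg}\ \text{ outside the interval}.$$

For fixed $b>0$ let $\Theta(b)=\max_{\lambda>0}(2tg_p-bJ_p)$. By (2), the maximum is attained where $(\lambda-a)^2-4p\lambda=4t\lambda/b$. Both solutions lie at distance of order $t$ from $I_p$. At distance $o(d)$ from $I_p$, formula (2) gives
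$$J_p=\Big(\frac23+o(1)\Big)\frac{d\,g_p^3}{(1\pm\sqrt r)^2},$$
with the plus sign at the right endpoint. The right endpoint therefore dominates, and
$$\Theta(b)=\Big(\frac43+o(1)\Big)(1+\sqrt r)\sqrt{\frac{t^3}{bd}}.$$

For small fixed $\varepsilon>0$, Lemma 1 gives
$$\mathcal E_t^{\rm PM}\le(t+1)^2\sqrt{nd}\,(d/n)^t\,e^{\Theta(\beta-\varepsilon)}\int e^{-\varepsilon J_p}\frac{d\lambda}\lambda,$$
and the last integral is bounded.

For the lower bound, integrate over a unit interval at the maximizer for $b=\beta$. There $D\ge\gamma$ and $g=(1+o(1))g_p$, so
$$\mathcal E_t^{\rm PM}\ge d^{-C}(d/n)^te^{(1+o(1))\Theta(\beta)}.$$
Let $\varepsilon\to0$ and compare with (10), noting that $t^2/d=o(\sqrt{t^3/d})$. ∎

*Proof of (b).* If the claim fails, then along a subsequence such methods have residual polynomials with $\mathcal E(P_t)\le e^{o(N)}\Pi_t$. We use the notation of Step 0, where now $\bar a>0$ and $\bar s>\bar p$. Put
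$$v_N(z)=\frac1t\log|P_t(Nz)|,\qquad v_\infty(z)=\frac1{\bar s-\bar p}\int_{\bar p}^{\bar s}\big(\bar g_u(z)-\bar g_u(0)\big)\,du .$$
Since $\log\Pi_t=-2\sum_{j=1}^tg_{d_j}(0)$, inequality (7) gives $v_N\le v_\infty+o(1)$ on $\bar I$. The maximum principle extends this to $\mathbb C$. Also $v_N(0)=v_\infty(0)=0$.

By compactness of subharmonic functions, a subsequence of $v_N$ converges in $L^1_{\rm loc}(\mathbb C)$ to a subharmonic function $v\le v_\infty$ with $v(0)\ge0$. Since $v_\infty$ is harmonic off $\bar I$, the strong maximum principle gives $v=v_\infty$ there, and hence almost everywhere. Taking Laplacians, the distribution of the zeros of $P_t(N\,\cdot)$ converges to $(\bar\eta_{\bar s}-\bar\eta_{\bar p})/(\bar s-\bar p)$. This probability measure has a bounded density.

On the other hand, the zeros of $P_t$ are the eigenvalues of a Jacobi matrix that is Toeplitz outside its first row and column. By interlacing, their distribution function is within $O(1/t)$ of that of an arcsine law or a point mass. A probability measure that is a limit of such laws is again an arcsine law or a point mass. Neither has a bounded density, which is a contradiction. ∎

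These results concern the expected error, which at large $t$ is driven by rare matrices with an outlying eigenvalue. A predetermined method must guard against ever rarer outliers as its error decreases. An adaptive method observes the matrix and does not have to. For conjugate gradient, the squared residual is multiplied at step $j<d$ by a ratio $\chi^2_{\beta(d-j)}/\chi^2_{\beta(n-j+1)}$ (Paquette & Trogdon, 2020, Theorem 1.2). Conjugate gradient thus behaves as if the matrix were shrinking, while the best predetermined method behaves as if it were growing.

## 6. Conclusion and Perspectives

On a Gaussian least-squares problem of finite size, PM describes the optimal method only for $1\ll t\ll d$. Beyond that range, the optimal parameters are Polyak's for an interval that keeps expanding. The speed of expansion differs between real and complex data, although both have the same limiting spectrum.

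Two questions remain open. First, we have not optimized the powers of $n$ in Theorem 2, and we do not know the exact order of $\mathcal E_t^\star/\Pi_t$. Second, the representation of the expected density by a moment of the characteristic polynomial holds for other invariant ensembles. We expect their optimal methods to follow Polyak's tuning for the same ensemble with $2t/\beta$ additional eigenvalues, as long as its limiting spectrum remains an interval.
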